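# Exact semidefinite programs for robust SOS-convex multiobjective optimization with polynomially parameterized ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiao and Lee showed that efficient solutions of a robust multiobjective program with SOS-convex data can be found by semidefinite programming (SDP) when the uncertain parameters enter affinely. They left more general uncertainty open. We let each constraint be a polynomial of degree at most $k$ in a parameter that ranges over a $q$-dimensional ellipsoid, and SOS-convex in the decision variable for every parameter value. We prove that the $\epsilon$-constraint problems have an exact SDP reformulation, affine in $\epsilon$, for all such data if and only if $q=1$, or $k\le2$, or $k=3$ and $q\le3$. In these cases the SDP is explicit, and its optimal solutions yield efficient solutions without the Slater condition. The positive part rests on an S-lemma for cubic polynomials on the three-dimensional ball. The negative part holds for SDPs of any size and reaches beyond ellipsoids. Degree four fails on every compact convex set of dimension at least two, and degree three fails on every strictly convex body of dimension at least four.

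**Keywords** Multiobjective optimization · Robust optimization · SOS-convex polynomials · S-lemma · Spectrahedral shadows

**Mathematics Subject Classification** 90C29 · 90C22 · 14P10

## 1 Introduction

Our starting point is the multiobjective program with uncertain constraints

$$\text{(UMP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_i(x,u_i)\le0,\ \ i=1,\dots,m,$$

together with its robust counterpart

$$\text{(RMP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_i(x,u_i)\le0\ \ \forall u_i\in\mathcal U_i,\ \ i=1,\dots,m.$$

Throughout, $x\in\mathbb R^n$, each $\mathcal U_i\subset\mathbb R^{q_i}$ is compact and convex with nonempty interior, and $g_i$ is a polynomial in $(x,u_i)$ of degree at most $k_i\ge1$ in $u_i$. The polynomials $f_j$ and $g_i(\cdot,u_i)$, $u_i\in\mathcal U_i$, are SOS-convex.

- If $k_i=1$ and the sets $\mathcal U_i$ are strictly feasible spectrahedra, Jiao and Lee (2021, Theorems 3.1 and 3.4) find efficient solutions of (RMP) through exact SDP relaxations of the $\epsilon$-constraint problems, assuming the Slater condition for each of them. Their work builds on Jeyakumar et al. (2015) and Chieu et al. (2018). The recent two-stage results of Jiang et al. (2026) also concern affine parameterizations. There, exactness of the moment relaxation is obtained without the Slater condition.
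- If $k_i\ge2$, convergent hierarchies of SDPs are available (Guo and Sun 2020; Guo and Wang 2023). A single exact SDP is known for an interval and for quadratic dependence on an ellipsoid; see Guo and Jiao (2021). Hildebrand (2022) described the cubics that are nonnegative on the two-dimensional sphere, which by projection also covers the disc. In the opposite direction, Scheiderer (2018) proved that the polynomials of degree at most $k$ that are nonnegative on a full-dimensional semialgebraic set in $\mathbb R^q$ have no semidefinite representation if $q=2$, $k\ge6$ or $q\ge3$, $k\ge4$.

Jiao and Lee close their paper by asking what happens beyond affine parameterizations. For ellipsoids, the results above leave undecided the pairs $(q,k)=(2,4)$, $(2,5)$ and $(q,3)$ with $q\ge3$. We settle all of them. Call $(q,k)$ *admissible* if

$$q=1,\qquad\text{or}\qquad k\le2,\qquad\text{or}\qquad k=3\ \text{ and }\ q\le3. \tag{1}$$

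The contributions are the following.

(i) We prove that every cubic that is nonnegative on the unit ball of $\mathbb R^3$ equals $\sigma_0+(1-\|u\|^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degrees at most four and two (Theorem 3.1). We then extend the zero duality gap theorem and the efficient solution theorem of Jiao and Lee to all admissible ellipsoidal constraints (Theorems 3.2–3.4). These may be mixed with their affine spectrahedral constraints.

(ii) We prove that (1) cannot be enlarged, even for linear objectives, constraints linear in $x$, and SDPs of arbitrary size (Theorems 4.1–4.3). For $k\ge4$ and $q\ge2$ this holds on every compact convex set with nonempty interior. For $k=3$ and $q\ge4$ it holds on every strictly convex one.

Section 2 collects the tools. Section 3 contains the positive results and Section 4 the negative ones. Section 5 works out an example, and Section 6 concludes.

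## 2 Notation and preliminaries

We write $\mathbb R[u]_k$ for the real polynomials of degree at most $k$, and $v_k(u)$ for the vector of their monomials. The sums of squares of degree at most $2r$ form the cone $\Sigma^2_{2r}$. The Euclidean unit ball of $\mathbb R^q$ is $\mathbb B^q$, a star denotes the conjugate transpose, and $\langle M,N\rangle=\operatorname{tr}(MN)$. For $\mathcal U\subset\mathbb R^q$, put

$$\mathcal P_k(\mathcal U):=\{h\in\mathbb R[u]_k: h\ge0\text{ on }\mathcal U\}.$$

A *spectrahedral shadow* is an affine image of a set $\{z:M(z)\succeq0\}$, where the symmetric matrix $M(z)$ is affine in $z$. A convex set is *strictly convex* if the midpoint of any two of its distinct points is an interior point.

Fix $d\ge1$ such that all data have degree at most $2d$ in $x$. For $y=(y_\alpha)_{|\alpha|\le2d}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$, and put

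$$M_d(y):=L_y(v_dv_d^T),\qquad x(y):=(L_y(x_1),\dots,L_y(x_n)).$$

**Definition 2.1** A polynomial $f$ is *SOS-convex* if $f(x)-f(z)-\nabla f(z)^T(x-z)$ is a sum of squares in $(x,z)$.

A convex polynomial that is bounded below attains its minimum (Belousov and Klatte 2002). Together with Helton and Nie (2010, Lemma 8), this gives the first lemma.

**Lemma 2.1** *A nonnegative SOS-convex polynomial is a sum of squares.*

**Lemma 2.2** (Lasserre 2009) *If $f\in\mathbb R[x]_{2d}$ is SOS-convex, $y_0=1$ and $M_d(y)\succeq0$, then $f(x(y))\le L_y(f)$.*

The *partial transpose* is the linear map on matrices that sends $A\otimes B$ to $A\otimes B^T$.

**Lemma 2.3** (Woronowicz 1976; Horodecki et al. 1996) *If a Hermitian matrix on $\mathbb C^2\otimes\mathbb C^3$ and its partial transpose are both positive semidefinite, then it is a finite sum of matrices $(a\otimes b)(a\otimes b)^*$ with $a\in\mathbb C^2$, $b\in\mathbb C^3$.*

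From semialgebraic geometry (Bochnak et al. 1998) we use quantifier elimination, semialgebraic choice, and the fact that a semialgebraic function on an open set is analytic on a dense open subset. We also need Puiseux's theorem with a parameter.

**Lemma 2.4** (Pawłucki 1984) *Let finitely many bounded semialgebraic functions $\varphi$ be given on $J\times(0,\delta)$, where $J$ is an open interval. Then there are an open interval $J'\subset J$, a number $\delta'>0$ and an integer $N\ge1$ such that each $\varphi(\xi,s^N)$ extends from $J'\times(0,\delta')$ to an analytic function on $J'\times(-\delta',\delta')$.*

Finally, a linear image of a positive semidefinite cone is closed if no nonzero matrix in the cone is mapped to zero. In particular, the sums of squared moduli of functions from a fixed finite-dimensional space form a closed cone.

## 3 Finding efficient solutions of (RMP) in the admissible cases

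We first describe $\mathcal P_k(\mathbb B^q)$ for admissible $(q,k)$. The following lemma is a form of Hildebrand's (2022) theorem on the sphere. We derive it from Lemma 2.3, as Eckert et al. (2002) do for symmetric states of three qubits. A form on $\mathbb C^2$ has *bidegree* $(a,b)$ if it is homogeneous of degree $a$ in $\zeta$ and of degree $b$ in $\bar\zeta$.

**Lemma 3.1** *Every nonnegative form of bidegree $(3,3)$ on $\mathbb C^2$ is a sum $\sum_l|s_l|^2$ with forms $s_l$ of bidegree $(1,2)$.*

*Proof* These sums form a closed convex cone. Let $\Lambda$ be a real linear functional on the real-valued forms of bidegree $(3,3)$ that is nonnegative on this cone, and extend it complex-linearly. By separation, it suffices to show that $\Lambda$ is a nonnegative combination of point evaluations.

Put $\nu(\zeta)=(\zeta_1^2,\zeta_1\zeta_2,\zeta_2^2)^T$ and

$$\rho:=\Lambda\big((\zeta\otimes\nu)(\zeta\otimes\nu)^*\big).$$

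The partial transpose of $\rho$ is $\Lambda\big((\zeta\otimes\bar\nu)(\zeta\otimes\bar\nu)^*\big)$, which is positive semidefinite by assumption. For $c\in\mathbb C^6$, the binary cubic $c^*(\zeta\otimes\nu)$ factors as $\ell Q$ with $\ell$ linear and $Q$ quadratic. Hence $c^*\rho c=\Lambda(|\ell\bar Q|^2)\ge0$. By Lemma 2.3, $\rho=\sum(a\otimes b)(a\otimes b)^*$ with nonzero vectors $a,b$.

Each $a\otimes b$ lies in the range of $\rho$, and hence in the span of the vectors $\zeta\otimes\nu(\zeta)$. Therefore $a_1b_2=a_2b_1$ and $a_1b_3=a_2b_2$, which forces $b=\lambda\nu(a)$ for some $\lambda\in\mathbb C$. The entries of $(\zeta\otimes\nu)(\zeta\otimes\nu)^*$ span all forms of bidegree $(3,3)$. So $\Lambda$ is the sum of the evaluations at the points $a$, with weights $|\lambda|^2$. □

To pass from the sphere to the solid ball, we create an interior zero and move it to the center.

**Theorem 3.1** *Let $(q,k)$ be admissible and $r=\lceil k/2\rceil$. A polynomial $h\in\mathbb R[u]_k$ is nonnegative on $\mathbb B^q$ if and only if*

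$$h=\sigma_0+(1-\|u\|^2)\,\sigma_1\quad\text{for some }\sigma_0\in\Sigma^2_{2r},\ \sigma_1\in\Sigma^2_{2r-2}. \tag{2}$$

*Proof* Sufficiency is clear. Necessity is the Markov–Lukács theorem when $q=1$, and the S-lemma when $k\le2$ (Pólik and Terlaky 2007). So let $k=3$. We may take $q=3$, by adding unused variables and afterwards setting them to zero.

Let $\mathcal H$ be the real space of Hermitian $2\times2$ matrices, with positive semidefinite cone $\mathcal H_+$. Its elements of trace two are

$$X(u)=\begin{pmatrix}1+u_3&u_1-\mathrm iu_2\\ u_1+\mathrm iu_2&1-u_3\end{pmatrix},\qquad \det X(u)=1-\|u\|^2 .$$

There is a unique cubic form $H$ on $\mathcal H$ with $H(X(u))=h(u)$, and $H\ge0$ on $\mathcal H_+$. Let $\mathcal Q$ be the cone of finite sums of forms

$$A(X)^*\,X\,A(X),\qquad A:\mathcal H\to\mathbb C^2\ \text{real-linear}.$$

We claim that $H\in\mathcal Q$.

*Step 1: properties of $\mathcal Q$.* The cone $\mathcal Q$ is a linear image of the cone of positive semidefinite Hermitian $8\times8$ matrices. It is closed, because a sum that vanishes for all $X\succ0$ has all its maps $A$ equal to zero. It is invariant under the substitutions $X\mapsto GXG^*$ with $G\in GL_2(\mathbb C)$, which replace $A(X)$ by $G^*A(GXG^*)$. The adjugate $\operatorname{adj}X$ is linear in $X$. Taking its two columns as the maps $A$ shows that $\det X\cdot\operatorname{tr}X\in\mathcal Q$.

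*Step 2: reduction to $h(0)=0$.* As $\mathcal Q$ is closed, we may add a small constant to $h$ and assume that $h>0$ on $\mathbb B^3$. Then $h(u)/(1-\|u\|^2)$ tends to infinity at the sphere. It therefore attains a minimum $t>0$ at an interior point $u_0$. The form

$$H_0:=H-\tfrac t2\det X\cdot\operatorname{tr}X$$

is nonnegative on $\mathcal H_+$ and vanishes at the positive definite matrix $X(u_0)=GG^*$. By Step 1 it suffices to prove the claim for $H_0(GXG^*)$, which vanishes at $I=X(0)$.

*Step 3: the case $h(0)=0$.* The origin is now an interior minimizer, so $h$ has only terms of degrees two and three.

Apply Lemma 3.1 to $H(\zeta\zeta^*)$. Every form of bidegree $(1,2)$ can be written as $\zeta^*A(\zeta\zeta^*)$ with $A$ real-linear, because $\bar\zeta_a\bar\zeta_b\zeta_c=\bar\zeta_a(\zeta\zeta^*)_{cb}$. Hence there are maps $A_l$ with

$$H(X)=\sum_lA_l(X)^*XA_l(X)\quad\text{whenever }X=\zeta\zeta^*. \tag{3}$$

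For these matrices, $X\operatorname{adj}X=0$. We may therefore replace $A_l(X)$ by $A_l(X)-(\operatorname{adj}X)A_l(I)$ without affecting (3). After this replacement $A_l(I)=0$, so $A_l(X(u))$ is linear in $u$.

Consequently the difference of the two sides of (3) at $X(u)$ equals $d_2(u)+d_3(u)$, with $d_2$ and $d_3$ homogeneous of degrees two and three. It vanishes on the unit sphere. Comparing $u$ with $-u$ gives $d_2=d_3=0$. So (3) holds on the matrices of trace two, and by homogeneity on all of $\mathcal H$. This proves the claim.

*Step 4: the real certificate.* By the Cayley–Hamilton theorem, $2X(u)=X(u)^2+(1-\|u\|^2)I$. Write the original form $H$ as an element of $\mathcal Q$ with maps $A_l$, and put $a_l(u)=A_l(X(u))$. Then

$$h(u)=\tfrac12\sum_l\|X(u)a_l(u)\|^2+\tfrac12(1-\|u\|^2)\sum_l\|a_l(u)\|^2 .$$

The $a_l$ are affine in $u$. Splitting into real and imaginary parts gives (2). □

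We now return to (RMP), whose feasible set we denote by $K$. Put $f=(f_1,\dots,f_p)$, and read inequalities between vectors componentwise.

**Definition 3.1** A point $\bar x\in K$ is an *efficient solution* of (RMP), or a *robust efficient solution* of (UMP), if $x\in K$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$.

For $\epsilon\in\mathbb R^p$ and $j\in\{1,\dots,p\}$, the $\epsilon$-constraint problem is

$$(\mathrm{RP}_j(\epsilon))\qquad \inf\ f_j(x)\quad\text{s.t.}\quad x\in K,\ \ f_l(x)\le\epsilon_l,\ l\ne j .$$

It satisfies the *Slater condition* if some $\hat x$ has $f_l(\hat x)<\epsilon_l$ for all $l\ne j$ and $g_i(\hat x,\cdot)<0$ on $\mathcal U_i$ for all $i$. Optimal values are denoted by $v(\cdot)$.

**Assumption (A)** Each constraint is of one of the following two types.

- *Affine type:* $k_i=1$ and $\mathcal U_i=\{u:A_i(u)\succeq0\}$, where the symmetric matrix $A_i(u)$ is affine in $u$ and positive definite at some point.
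- *Ellipsoidal type:* $\mathcal U_i$ is an ellipsoid and $(q_i,k_i)$ is admissible. After an affine change of parameter, $\mathcal U_i=\mathbb B^{q_i}$.

The affine type contains the setting of Jiao and Lee, since their sign restrictions on $u_i$ can be appended to $A_i$ as diagonal entries. With $r=\lceil k_i/2\rceil$, put

$$W_i(u):=\begin{cases}\operatorname{diag}\big(1,A_i(u)\big)&\text{for the affine type},\\ \operatorname{diag}\big(v_r(u)v_r(u)^T,\ (1-\|u\|^2)\,v_{r-1}(u)v_{r-1}(u)^T\big)&\text{for the ellipsoidal type}.\end{cases}$$

For $(q_i,k_i)=(3,3)$ the two blocks have orders ten and four. In both cases $W_i\succeq0$ on $\mathcal U_i$. By SDP duality for the affine type, and by Theorem 3.1 for the ellipsoidal type, every $h\in\mathbb R[u]_{k_i}$ satisfies

$$h\in\mathcal P_{k_i}(\mathcal U_i)\iff h=\langle Z,W_i\rangle\ \text{ for some }Z\succeq0. \tag{4}$$

Let $\mathcal Y$ be the set of all $y$ for which there exist $Z_1,\dots,Z_m\succeq0$ with

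$$y_0=1,\qquad M_d(y)\succeq0,\qquad L_y\big(g_i(\cdot,u)\big)+\langle Z_i,W_i(u)\rangle=0,\quad i=1,\dots,m.$$

The last conditions are polynomial identities in $u$, so they are finitely many linear equations. The moment relaxation is

$$(\mathrm{SDP}_j(\epsilon))\qquad\inf\ L_y(f_j)\quad\text{s.t.}\quad y\in\mathcal Y,\ \ L_y(f_l)\le\epsilon_l,\ l\ne j.$$

The sum of squares relaxation is

$$(\mathrm{SDD}_j(\epsilon))\qquad\begin{aligned}\sup\ \ &\gamma\\ \text{s.t.}\ \ &f_j+\sum_{l\ne j}\mu_l(f_l-\epsilon_l)+\sum_i\Lambda_i\big(g_i(x,\cdot)\big)-\gamma\in\Sigma^2_{2d},\\ &\mu_l\ge0,\quad \Lambda_i(W_i)\succeq0 .\end{aligned}$$

Here $\Lambda_i$ ranges over the linear functionals on the polynomials in $u$ of degree at most $\deg W_i$. Both problems are SDPs. Once (4) is available, their exactness follows along the lines of Jiao and Lee's argument.

**Theorem 3.2** *Let (A) hold. For all $j$ and $\epsilon$, we have $v(\mathrm{RP}_j(\epsilon))=v(\mathrm{SDP}_j(\epsilon))$, and one problem has an optimal solution if and only if the other does. If $\bar y$ solves $(\mathrm{SDP}_j(\epsilon))$, then $x(\bar y)$ solves $(\mathrm{RP}_j(\epsilon))$.*

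*Proof* Let $x\in K$. Applying (4) to $-g_i(x,\cdot)$ gives

$$y:=v_{2d}(x)\in\mathcal Y\quad\text{and}\quad L_y(f)=f(x). \tag{5}$$

Conversely, let $y\in\mathcal Y$. For $u\in\mathcal U_i$, Lemma 2.2 gives

$$g_i(x(y),u)\le L_y(g_i(\cdot,u))=-\langle Z_i,W_i(u)\rangle\le0 .$$

Applying the lemma to the objectives as well, we obtain

$$x(y)\in K\quad\text{and}\quad f(x(y))\le L_y(f). \tag{6}$$

By (5) and (6), a feasible point of either problem gives a feasible point of the other whose objective value is no larger. All assertions follow. □

The Slater condition enters only on the sum of squares side.

**Theorem 3.3** *Let (A) hold, and let $(\mathrm{RP}_j(\epsilon))$ satisfy the Slater condition. Then*

$$v(\mathrm{RP}_j(\epsilon))=v(\mathrm{SDD}_j(\epsilon))=v(\mathrm{SDP}_j(\epsilon)),$$

*and $(\mathrm{SDD}_j(\epsilon))$ attains this value when it is finite.*

*Proof* Let $x$ be feasible for $(\mathrm{RP}_j(\epsilon))$ and $(\gamma,\mu,\Lambda)$ for $(\mathrm{SDD}_j(\epsilon))$. By (4), $\Lambda_i(g_i(x,\cdot))\le0$, and so $\gamma\le f_j(x)$. This proves weak duality. We may thus assume that $\bar\gamma:=v(\mathrm{RP}_j(\epsilon))$ is finite.

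Lagrangian duality gives $\mu_l,\lambda_i\ge0$ with

$$\bar\gamma=\inf_x\Big\{f_j(x)+\sum_{l\ne j}\mu_l(f_l(x)-\epsilon_l)+\sum_i\lambda_i\max_{u\in\mathcal U_i}g_i(x,u)\Big\}.$$

Write $g_i(x,u)=c_i(x)^Tv_{k_i}(u)$. The inner maximum equals the maximum of $c_i(x)^Tw$ over the compact convex set $C_i=\operatorname{conv}v_{k_i}(\mathcal U_i)$. This expression is linear in $w$, and it is SOS-convex in $x$ for each $w\in C_i$. By the minimax theorem (Rockafellar 1970), each maximum can be replaced by $c_i(x)^Tw_i$, for a fixed $w_i\in C_i$, without changing the infimum.

Write $w_i$ as a convex combination of vectors $v_{k_i}(u)$ with $u\in\mathcal U_i$. Let $\Lambda_i$ be $\lambda_i$ times the same combination of point evaluations. Then $\Lambda_i(W_i)\succeq0$. The polynomial in $(\mathrm{SDD}_j(\epsilon))$ with $\gamma=\bar\gamma$ is nonnegative and SOS-convex, so it is a sum of squares by Lemma 2.1. Theorem 3.2 completes the proof. □

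We can now produce efficient solutions. Part (a) below extends Theorem 3.4 of Jiao and Lee. Part (b) uses the hybrid scalarization, which Jiao et al. (2020) applied to SOS-convex data.

**Theorem 3.4** *Let (A) hold.*

*(a) Let $\bar x_{(0)}\in K$. For $j=1,\dots,p$, suppose that $\bar y_{(j)}$ solves $(\mathrm{SDP}_j(f(\bar x_{(j-1)})))$, and put $\bar x_{(j)}=x(\bar y_{(j)})$. Then $\bar x_{(p)}$ is a robust efficient solution of (UMP), and $f(\bar x_{(p)})\le f(\bar x_{(0)})$.*

*(b) A point is a robust efficient solution of (UMP) if and only if it equals $x(\bar y)$, where $\bar y$ solves*

$$\min\Big\{\sum_jL_y(f_j):\ y\in\mathcal Y,\ L_y(f)\le\epsilon\Big\} \tag{7}$$

*for some $\epsilon\in\mathbb R^p$.*

*Proof* (a) By Theorem 3.2, $\bar x_{(j)}$ solves the $j$-th scalar problem, for which $\bar x_{(j-1)}$ is feasible. Hence $f(\bar x_{(j)})\le f(\bar x_{(j-1)})$. If $x\in K$ and $f(x)\le f(\bar x_{(p)})$, then $x$ is feasible for all $p$ scalar problems. So $f_j(x)\ge f_j(\bar x_{(j)})\ge f_j(\bar x_{(p)})$ for every $j$.

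(b) Let $\bar y$ solve (7), and let $x\in K$ satisfy $f(x)\le f(x(\bar y))$. By (5) and (6), $v_{2d}(x)$ is feasible for (7). Thus

$$\sum_jf_j(x)\ge\sum_jL_{\bar y}(f_j)\ge\sum_jf_j(x(\bar y)),$$

and $f(x)=f(x(\bar y))$.

Conversely, let $\bar x$ be efficient and $\epsilon=f(\bar x)$. Every feasible $y$ satisfies $f(x(y))\le L_y(f)\le f(\bar x)$, and hence $L_y(f)=f(\bar x)$. So $v_{2d}(\bar x)$ solves (7). □

**Remark 3.1** Suppose that $\mathcal U_i$ is a product of several sets, and that $g_i$ is a sum of terms, each of which involves one factor as allowed in (A). A polynomial of this additive form is nonnegative exactly when the minima of its terms have a nonnegative sum. So (4) holds for such polynomials with a block diagonal $W_i$, and Theorems 3.2–3.4 remain valid. One constraint may therefore contain any number of independent cubic terms in three parameters each.

## 4 Nonexistence of exact relaxations in the remaining cases

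We now show that no other SDP can do better. The following notion includes $(\mathrm{SDP}_j(\epsilon))$.

**Definition 4.1** An *exact SDP reformulation* of the family $(\mathrm{RP}_j(\epsilon))$, $\epsilon\in\mathbb R^p$, consists of a vector $c$ and a symmetric matrix $M(\epsilon,z)$, affine in $(\epsilon,z)$, such that

$$v(\mathrm{RP}_j(\epsilon))=\inf\{c^Tz:M(\epsilon,z)\succeq0\}\quad\text{for all }\epsilon .$$

Its size and coefficients may depend on the instance in any way.

We say that a spectrahedral shadow $\mathcal S\subset\mathcal P_k(\mathcal U)$ *represents* $\mathcal P_k(\mathcal U)$ if it contains every $h\in\mathbb R[u]_k$ that is strictly positive on $\mathcal U$.

The next two lemmas follow the method of Scheiderer (2018); see also Gouveia et al. (2013) and Fawzi (2021). We shall apply them at the boundary of $\mathcal U$, where they give obstructions of lower degree than in the interior. Fractional powers appear there, as they do in Bodirsky et al. (2022).

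**Lemma 4.1** *Let $\mathcal U$ be compact and convex, and let $\mathcal S$ represent $\mathcal P_k(\mathcal U)$. Then $\mathcal U$ is semialgebraic. Moreover, there is a finite-dimensional space $\mathcal V$ of bounded semialgebraic functions on $\mathcal U$ such that every $h\in\mathcal P_k(\mathcal U)$ is, on $\mathcal U$, a sum of squares of elements of $\mathcal V$.*

*Proof* By separation, $\mathcal U=\{u:h(u)\ge0\text{ for all }h\in\mathcal S\}$, which is semialgebraic.

Write $\mathcal S=\pi(\Omega)$ with $\pi$ affine and $\Omega=\{z:M(z)\succeq0\}$. Restrict $z$ to the affine hull of $\Omega$, and take a relative interior point $z_0$. The kernel of $M(z_0)$ is then contained in the kernel of every $M(z)$. After removing it, we have $M(z_0)\succ0$.

For $u\in\mathcal U$, the affine function $z\mapsto\pi(z)(u)$ is nonnegative on $\Omega$. SDP duality gives $Y(u)\succeq0$ and $c(u)\ge0$ with

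$$\pi(z)(u)=\langle Y(u),M(z)\rangle+c(u)\quad\text{for all }z.$$

Choose $Y$ and $c$ semialgebraically. Putting $z=z_0$ shows that they are bounded. Let $\mathcal V$ be spanned by $\sqrt c$ and the entries of $Y^{1/2}$. For $z\in\Omega$,

$$\pi(z)(u)=\|M(z)^{1/2}Y(u)^{1/2}\|_F^2+c(u).$$

This proves the assertion for $h\in\mathcal S$. For $h\in\mathcal P_k(\mathcal U)$, apply it to $h+\eta$ and let $\eta\downarrow0$. □

**Lemma 4.2** *Let $\mathcal W$ be a finite-dimensional space of real analytic functions on a connected neighborhood of $0\in\mathbb R^e$. Fix weights $\omega_1,\dots,\omega_e>0$, and put $\delta_tz=(t^{\omega_1}z_1,\dots,t^{\omega_e}z_e)$. For small $t>0$, let $\Phi_t$ be a sum of squares of elements of $\mathcal W$. Suppose that, as $t\downarrow0$, $\Phi_t(\delta_tz)$ converges to a polynomial $\Phi(z)$ for every $z$ in a nonempty open set $O$. Then $\Phi$ is a sum of squares of polynomials.*

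*Proof* Filter $\mathcal W$ by weighted order of vanishing at $0$, and choose a basis $\varphi_1,\dots,\varphi_D$ adapted to this filtration. The lowest-order parts $\pi_a$ of the $\varphi_a$ are linearly independent polynomials. Let $o_a$ be their weighted degrees. Then

$$\psi_t(z):=\big(t^{-o_a}\varphi_a(\delta_tz)\big)_a\longrightarrow\pi(z):=(\pi_a(z))_a .$$

We have $\Phi_t(\delta_tz)=\psi_t(z)^TG_t\psi_t(z)$ with $G_t\succeq0$.

Choose $z_1,\dots,z_D\in O$ such that the vectors $\pi(z_b)$ are linearly independent. The matrices $\sum_b\psi_t(z_b)\psi_t(z_b)^T$ converge to a positive definite matrix, and their inner products with $G_t$ converge. So $G_t$ is bounded as $t\downarrow0$. A limit point $G\succeq0$ satisfies $\Phi=\pi^TG\pi$ on $O$, and hence everywhere. □

The obstructions are the following two polynomials. The second is built by Hilbert's (1888) perturbation method and resembles the quartic of Choi and Lam (1977).

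**Lemma 4.3** *(a) The quartic*

$$E(\xi,w)=(\xi^2-1)^2+\xi(\xi-1)w+\xi^2w^2$$

*is nonnegative for $w\ge0$. For no integer $N\ge1$ is $E(\xi,s^N)$ a sum of squares of polynomials.*

*(b) The polynomial*

$$F(z)=\|z\|^2(z_1^2+4z_2^2+9z_3^2)-2(z_1^2+2z_2^2+3z_3^2)+1+\tfrac12z_1z_2z_3$$

*is nonnegative on $\mathbb R^3$ and is not a sum of squares of polynomials.*

*Proof* (a) Let $w\ge0$. If $\xi\notin(0,1)$, all three terms of $E$ are nonnegative. If $\xi\in(0,1)$, then

$$(1-\xi^2)^2+\xi^2w^2\ge2\xi(1-\xi^2)w\ge\xi(1-\xi)w .$$

Suppose that $E(\xi,s^N)=\big\|\sum_{a=0}^Nc_a(\xi)s^a\big\|^2$ with vector-valued polynomials $c_a$. Give $\xi$ weight $1$ and $s$ weight $1/N$. The left side has weighted degree four, so $\deg c_a\le2-a/N$. In particular, $c_a$ is affine for $a\ge1$.

Since $E(0,s^N)=1$, we have $c_a(0)=0$ for $a\ge1$. Since $E(1,s^N)=s^{2N}$, we have $c_a(1)=0$ for $a<N$. Hence $c_a=0$ for $0<a<N$. Comparing coefficients now gives

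$$\|c_0\|^2=(\xi^2-1)^2,\qquad 2c_0^Tc_N=\xi(\xi-1).$$

At $\xi=-1$ these identities yield $0=2$, a contradiction.

(b) Put $R=z_1^2+2z_2^2+3z_3^2-1$. Expansion gives

$$F=R^2+z_1^2z_2^2+4z_1^2z_3^2+z_2^2z_3^2+\tfrac12z_1z_2z_3 .$$

Squaring both sides shows that $z_1^2z_2^2+z_1^2z_3^2+z_2^2z_3^2\ge\|z\|\,|z_1z_2z_3|$. So $F\ge0$ when $\|z\|\ge\frac12$. When $\|z\|\le\frac12$, we have $R^2\ge\frac1{16}\ge\frac12|z_1z_2z_3|$, and again $F\ge0$.

The polynomial $F$ vanishes at the six points $(\pm1,0,0)$, $(0,\pm1/\sqrt2,0)$ and $(0,0,\pm1/\sqrt3)$. A polynomial of degree at most two that vanishes at these points has no linear terms. If $F$ were a sum of squares, it would therefore satisfy $F(-z)=F(z)$, which it does not. □

**Theorem 4.1** *Let $\mathcal U\subset\mathbb R^q$ be compact and convex with nonempty interior. Suppose that*

*(i) $q\ge2$ and $k\ge4$, or*

*(ii) $q\ge4$, $k=3$ and $\mathcal U$ is strictly convex.*

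*Then no spectrahedral shadow represents $\mathcal P_k(\mathcal U)$.*

*Proof* Suppose that one does. Intersecting it with the space of polynomials of a given lower degree in the first few coordinates gives a representation for the corresponding projection of $\mathcal U$. Projections preserve strict convexity. So we may assume that $(q,k)=(2,4)$ in case (i) and $(q,k)=(4,3)$ in case (ii).

Take $\mathcal V$ from Lemma 4.1. On the projection of $\mathcal U$ to $\mathbb R^{q-1}$, define the convex semialgebraic function

$$\beta(z):=\min\{w:(z,w)\in\mathcal U\}.$$

*Case (i).* Choose an open interval $J$ and $\delta>0$ such that $(\xi,\beta(\xi)+w)\in\mathcal U$ for $(\xi,w)\in J\times(0,\delta)$. Apply Lemma 2.4 to a basis of $\mathcal V$ in the coordinates $(\xi,w)$. Choose $a\in J'$ at which $\beta$ is differentiable. The functions

$$(\xi,s)\mapsto\varphi\big(a+\xi,\ \beta(a+\xi)+s^N\big),\qquad\varphi\in\mathcal V,\ s>0,$$

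extend analytically to a neighborhood of $(0,0)$. Let $\mathcal W$ be the space of these extensions.

The set $\mathcal U$ lies above the tangent to $\beta$ at $a$. So, by Lemma 4.3(a), for every $t>0$ the polynomial

$$h_t(u):=E\Big(\frac{u_1-a}{t},\ \frac{u_2-\beta(a)-\beta'(a)(u_1-a)}{t}\Big)$$

belongs to $\mathcal P_4(\mathcal U)$. In the coordinates $(\xi,s)$ with $s>0$, it therefore agrees with a sum of squares $\Phi_t$ from $\mathcal W$. For fixed $\xi$ and $s>0$,

$$\Phi_t(t\xi,t^{1/N}s)=E\Big(\xi,\ s^N+\frac{\beta(a+t\xi)-\beta(a)-t\xi\beta'(a)}{t}\Big)\longrightarrow E(\xi,s^N).$$

By Lemma 4.2, $E(\xi,s^N)$ is a sum of squares. This contradicts Lemma 4.3(a).

*Case (ii).* There is a nonempty open set on which $\beta$ and all functions $\varphi(z,\beta(z))$, $\varphi\in\mathcal V$, are analytic. Strict convexity makes $\nabla\beta$ injective there. By the constant rank theorem, $\nabla^2\beta$ is nonsingular, hence positive definite, at some point of this set. After an affine change of coordinates, that point is $z=0$, and

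$$\beta\ge0,\qquad\beta(z)=\|z\|^2+o(\|z\|^2). \tag{8}$$

We first extend $F$ to a cubic form that is nonnegative on the cone

$$\mathcal K:=\{(w_0,z,w):w_0\ge0,\ w\ge0,\ w_0w\ge\|z\|^2\}.$$

The cubic form

$$H_0=w(z_1^2+4z_2^2+9z_3^2)-2w_0(z_1^2+2z_2^2+3z_3^2)+w_0^3+\tfrac12z_1z_2z_3$$

satisfies $H_0(1,z,\|z\|^2)=F(z)$. By homogeneity and continuity, it is nonnegative on the boundary of $\mathcal K$.

In the coordinates $s=w_0+w$ and $b=(2z,w-w_0)$, the cone is $\{\|b\|\le s\}$. Replacing $s^2$ by $\|b\|^2$ in $H_0$ gives a form $H_1=s\,h_2(b)+h_3(b)$ with the same boundary values, where $h_2$ and $h_3$ are homogeneous of degrees two and three. Evaluating at $(\|b\|,\pm b)$ shows that $|h_3(b)|\le\|b\|\,h_2(b)$. Hence $H_1\ge0$ on $\mathcal K$.

Fix $\eta>0$ and put $H=H_1+\eta s^3$, which is positive on $\mathcal K\setminus\{0\}$. We claim that

$$h_t(z,w):=H(1,z/t,w/t^2)$$

is positive on $\mathcal U$ for all small $t>0$. If not, there are $t_\nu\downarrow0$ and points $(t_\nu z_\nu,t_\nu^2w_\nu)\in\mathcal U$ with $H(1,z_\nu,w_\nu)\le0$. After passing to a subsequence, the normalized vectors $(1,z_\nu,w_\nu)$ converge to a unit vector at which $H\le0$, and one of the following holds.

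- The $z_\nu$ are bounded. By (8), $w_\nu\ge0$ and $w_\nu\ge\|z_\nu\|^2-o(1)$. So the limit lies in $\mathcal K$.
- $\|z_\nu\|\to\infty$. For each fixed $T>0$ and large $\nu$, convexity and (8) give
$$w_\nu\ge\frac{\beta(t_\nu z_\nu)}{t_\nu^2}\ge\frac{\|z_\nu\|}{T}\cdot\frac{\beta(t_\nu Tz_\nu/\|z_\nu\|)}{t_\nu^2}=(T+o(1))\|z_\nu\| .$$
So $w_\nu/\|z_\nu\|\to\infty$, and the limit is $(0,0,1)\in\mathcal K$.

Both cases contradict the positivity of $H$, which proves the claim.

For small $t$, the function $\Phi_t(z):=h_t(z,\beta(z))$ is thus a sum of squares from the fixed space of analytic functions $\varphi(z,\beta(z))$, $\varphi\in\mathcal V$. By (8),

$$\Phi_t(tz)\longrightarrow H(1,z,\|z\|^2)=F(z)+\eta(1+\|z\|^2)^3 .$$

By Lemma 4.2 this limit belongs to $\Sigma^2_6$. Letting $\eta\downarrow0$ contradicts Lemma 4.3(b). □

This obstruction is realized by a linear multiobjective problem whose scalar problems satisfy the Slater condition.

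**Theorem 4.2** *Let $\mathcal U$ and $k$ be as in Theorem 4.1. There is an instance of (RMP) with linear objectives and a single constraint, linear in $x$ and of degree $k$ in $u\in\mathcal U$, that has the following properties.*

*(a) Every problem $(\mathrm{RP}_p(\epsilon))$ satisfies the Slater condition and has an optimal solution.*

*(b) The family $(\mathrm{RP}_p(\epsilon))$ has no exact SDP reformulation, and $K$ is not a spectrahedral shadow.*

*Proof* Let $p=n=\dim\mathbb R[u]_k$. By adding constants to the monomials, choose a basis $e_1,\dots,e_n$ of $\mathbb R[u]_k$ with $e_n=1$ and $e_l>0$ on $\mathcal U$ for all $l$. Put

$$f_l(x)=x_l,\qquad g(x,u)=-\sum_lx_le_l(u).$$

Then $K$ is linearly isomorphic to $\mathcal P_k(\mathcal U)$, so it is not a spectrahedral shadow.

A Slater point is obtained by taking $x_l=\epsilon_l-1$ for $l<n$ and $x_n$ large. Since $e_l>0$, it is optimal to take $x_l=\epsilon_l$ for $l<n$. Therefore

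$$v(\mathrm{RP}_p(\epsilon))=-\min_{u\in\mathcal U}\sum_{l<n}\epsilon_le_l(u), \tag{9}$$

and this value is attained.

Suppose that $(c,M)$ is an exact SDP reformulation. The set

$$\mathcal S=\Big\{\tau+\sum_{l<n}\epsilon_le_l:\ \epsilon\in\mathbb R^p,\ M(\epsilon,z)\succeq0\text{ and }c^Tz\le\tau\text{ for some }z\Big\}$$

is a spectrahedral shadow. By (9), its members are nonnegative on $\mathcal U$, and it contains every strictly positive polynomial in $\mathbb R[u]_k$. This contradicts Theorem 4.1. □

Combining Sections 3 and 4 gives the classification.

**Theorem 4.3** *For integers $q,k\ge1$, the following are equivalent.*

*(a) The pair $(q,k)$ is admissible.*

*(b) Every $h\in\mathcal P_k(\mathbb B^q)$ has a representation (2).*

*(c) The cone $\mathcal P_k(\mathbb B^q)$ is a spectrahedral shadow.*

*(d) For every instance of (RMP) with SOS-convex data whose constraints have degree at most $k$ in parameters ranging over $q$-dimensional ellipsoids, every family $(\mathrm{RP}_j(\epsilon))$ has an exact SDP reformulation.*

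*Proof* Theorem 3.1 gives (a) ⇒ (b), and Gram matrices give (b) ⇒ (c). Theorem 3.2 gives (a) ⇒ (d). If $(q,k)$ is not admissible, then $\mathbb B^q$ satisfies (i) or (ii) of Theorem 4.1. So (c) and (d) fail, by Theorems 4.1 and 4.2. □

## 5 An example

We illustrate the case $(q,k)=(3,3)$ with an instance that can be solved by hand.

**Example 5.1** Let $\theta(u)=3\sqrt3\,u_1u_2u_3$, and consider

$$\min\ (-x_1,\ x_2)\quad\text{s.t.}\quad g(x,u):=x_1^4-\tfrac32+x_1\theta(u)+x_2(1-2\|u\|^2)\le0\quad\forall u\in\mathbb B^3 .$$

Write $X(u)=I+u_1P_1+u_2P_2+u_3P_3$. Then $\operatorname{tr}(P_aP_b)=2\delta_{ab}$. Also, $\operatorname{tr}(P_aP_bP_c)$ is $2\mathrm i$ times the sign of $(a,b,c)$ when the indices are distinct, and zero otherwise. For $\omega=e^{\pm2\pi\mathrm i/3}$ and $N(u)=\omega u_1P_1+\omega^2u_2P_2+u_3P_3$, this gives

$$\|u\|^2\pm\theta(u)=\tfrac12\operatorname{tr}\big(N(u)^*X(u)N(u)\big).$$

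Step 4 of Theorem 3.1 turns this identity into a certificate (2).

With $\tau=\frac32-y_{40}$, we have

$$-L_y(g(\cdot,u))=(\tau-y_{01})(1-\|u\|^2)+\tfrac{\tau+y_{01}+y_{10}}2\big(\|u\|^2-\theta\big)+\tfrac{\tau+y_{01}-y_{10}}2\big(\|u\|^2+\theta\big).$$

So the matrix $Z_1$ in the definition of $\mathcal Y$ is explicit whenever the three coefficients are nonnegative. Evaluating at $u=0$ and $u=\pm(1,1,1)/\sqrt3$ shows that this sign condition is also necessary. Hence

$$K=\{x:\ x_1^4+|x_1|-\tfrac32\le x_2\le\tfrac32-x_1^4\}.$$

Start from $\bar x_{(0)}=(0,c)$ with $-\frac32\le c\le\frac12$. Both SDPs in Theorem 3.4(a) return $(s,c)$, where $s\in[0,1]$ solves $s^4+s=c+\frac32$. These points form the whole efficient set. The Slater condition fails in the first step when $c=-\frac32$, and in the second step when $c=\frac12$.

## 6 Conclusions

For SOS-convex data depending polynomially on parameters in ellipsoids, the SDP approach of Jiao and Lee extends to all instances exactly when $q=1$, or $k\le2$, or $k=3$ and $q\le3$. In every other case there is an instance with no exact SDP reformulation. For degree four or more, this failure occurs on every compact convex uncertainty set of dimension at least two. We have not classified quadratic or cubic dependence on sets other than ellipsoids, apart from the strictly convex case in Theorem 4.1(ii).

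## References

Belousov, E. G., & Klatte, D. (2002). A Frank–Wolfe type theorem for convex polynomial programs. *Computational Optimization and Applications*, 22, 37–48.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Bodirsky, M., Kummer, M., & Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Chieu, N. H., Feng, J. W., Gao, W., Li, G., & Wu, D. (2018). SOS-convex semialgebraic programs and its applications to robust optimization: A tractable class of nonsmooth convex optimization. *Set-Valued and Variational Analysis*, 26, 305–326.

Choi, M.-D., & Lam, T.-Y. (1977). Extremal positive semidefinite forms. *Mathematische Annalen*, 231, 1–18.

Eckert, K., Schliemann, J., Bruß, D., & Lewenstein, M. (2002). Quantum correlations in systems of indistinguishable particles. *Annals of Physics*, 299, 88–127.

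Fawzi, H. (2021). The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 386, 1319–1335.

Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248–264.

Guo, F., & Jiao, L. (2021). On solving a class of fractional semi-infinite polynomial programming problems. *Computational Optimization and Applications*, 80, 439–481.

Guo, F., & Sun, X. (2020). On semi-infinite systems of convex polynomial inequalities and polynomial optimization problems. *Computational Optimization and Applications*, 75, 669–699.

Guo, F., & Wang, J. (2023). A Moment-SOS hierarchy for robust polynomial matrix inequality optimization with SOS-convexity. arXiv:2304.12628.

Helton, J. W., & Nie, J. (2010). Semidefinite representation of convex sets. *Mathematical Programming*, 122, 21–64.

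Hilbert, D. (1888). Über die Darstellung definiter Formen als Summe von Formenquadraten. *Mathematische Annalen*, 32, 342–350.

Hildebrand, R. (2022). Semi-definite representations for sets of cubics on the two-dimensional sphere. *Journal of Optimization Theory and Applications*, 195, 666–675.

Horodecki, M., Horodecki, P., & Horodecki, R. (1996). Separability of mixed states: Necessary and sufficient conditions. *Physics Letters A*, 223, 1–8.

Jeyakumar, V., Li, G., & Vicente-Pérez, J. (2015). Robust SOS-convex polynomial optimization problems: Exact SDP relaxations. *Optimization Letters*, 9, 1–18.

Jiang, Y., Hong, Z., & Yang, C. (2026). Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383.

Jiao, L., & Lee, J. H. (2021). Finding efficient solutions in robust multiple objective optimization with SOS-convex polynomial data. *Annals of Operations Research*, 296, 803–820.

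Jiao, L., Lee, J. H., & Zhou, Y. (2020). A hybrid approach for finding efficient solutions in vector optimization with SOS-convex polynomials. *Operations Research Letters*, 48, 188–194.

Lasserre, J. B. (2009). Convexity in semialgebraic geometry and polynomial optimization. *SIAM Journal on Optimization*, 19, 1995–2014.

Pawłucki, W. (1984). Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32, 555–560.

Pólik, I., & Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, 49, 371–418.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Scheiderer, C. (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2, 26–44.

Woronowicz, S. L. (1976). Positive maps of low dimensional matrix algebras. *Reports on Mathematical Physics*, 10, 165–183.
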